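# Decentralized Nonconvex Learning of Structured Models with Near-Optimal Bit Complexity via Multiscale Momentum Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse and low-rank models are cheap to transmit, but the gradients needed to train them are dense. We ask how many bits a network must exchange to train such a model when the local losses are nonconvex and arbitrarily heterogeneous. We propose STRATUM, which tracks the average momentum by sketching its increments over dyadic time windows. Let $K=L\Delta/\epsilon^2$, and let $\kappa$ be the Gaussian dimension of the model class. STRATUM finds an $\epsilon$-stationary point in $\mathbb R^d$ with $\widetilde{\mathcal O}(\min\{\kappa K^{3/2},\sqrt{\kappa d}\,K\})$ bits per link. Dense methods use order $dK$, and sketching every gradient separately uses order $\kappa K^2$. The method achieves linear speedup in the number of clients and needs no convexity of the regularizer. We also prove that, under an $s$-sparsity constraint in high dimension, every randomized protocol needs $\Omega(sK^{3/2})$ bits, even with unlimited local computation. The worst-case bit complexity of sparse nonconvex learning is therefore $\widetilde\Theta(s(L\Delta)^{3/2}\epsilon^{-3})$.

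**Index Terms.** Decentralized federated learning, nonconvex composite optimization, momentum tracking, sketching, communication complexity.

## I. Introduction

In decentralized federated learning, $n$ clients train one model by exchanging messages with their neighbors. Bandwidth is often the scarcest resource, and a common response is to restrict the model to be sparse or of low rank. This leads to the composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+h(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Here $f_i$ is a smooth nonconvex loss held by client $i$, and the common regularizer $h$ encodes the structure. The basic example is the indicator of $\{\|x\|_0\le s\}$.

An $s$-sparse model is described by $s$ numbers and their positions. To choose the positions, however, the clients must locate the large entries of a sum of dense gradients, and under heterogeneous data no client can do this alone. It is thus unclear how much communication the constraint saves. We determine the answer up to logarithmic factors.

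**Related Work.** Decentralized stochastic methods for (1) with convex or weakly convex $h$ include [1]–[4]. Our starting point is DEPOSITUM, due to Zhou et al. [1]. Its tracking recursion is driven by increments of a momentum estimate. The accumulated size of these increments is bounded by the movement of the model plus a small noise term, which removes any need for bounded heterogeneity or mean-squared smoothness. DEPOSITUM exchanges a dense tracking vector, and [1] does not study bit complexity. Generic compression [4] shortens each message, but its worst-case total cost remains proportional to $d$. For unconstrained problems, lower bounds against restricted classes of compressed methods appear in [5], [6].

Several methods exploit sparsity directly. Distributed hard thresholding [7] uses a top-$s$ selection routine that may inspect all $d$ coordinates. Federated thresholding and pursuit methods [8], [9] rely on restricted convexity, and FetchSGD [10] assumes that gradients have heavy hitters. Acharya et al. [11] ask when $o(d)$ communication suffices for learning and give positive answers for convex problems with identically distributed data.

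The closest upper-bound technique is that of Kasiviswanathan [12], who projects each gradient to a dimension governed by the Gaussian width of a convex constraint set. Known bit lower bounds treat sample-limited sparse estimation [13] or global minimization [14], [15]. We know of no earlier tight bound for stationary points of structured nonconvex problems.

We borrow several tools. Estimating differences at dyadic scales is used in streaming [16], private optimization [17] and matrix-vector maintenance [18]. The averaged proximal center follows [19], [2]. Our lower bound draws on hidden-path instances for local search [20], [21], on the self-reducible gadgets of [22], and on the information bound of [23].

**Contributions.**

- We propose STRATUM, which makes the length of each message proportional to the squared size of a momentum increment. An acceptance test lets it use discontinuous proximal maps such as hard thresholding.
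- We extend the momentum-variation bound of [1] to all time scales. This yields $\widetilde{\mathcal O}(\min\{\kappa K^{3/2},\sqrt{\kappa d}\,K\})$ bits per link and $\mathcal O(K+L\Delta\sigma^2/(n\epsilon^4))$ samples per client. Neither bound depends on data heterogeneity.
- We prove a lower bound of $\Omega(sK^{3/2})$ bits for the plain sparsity constraint. It places no restriction on the messages or on local computation.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $\bar v=\frac1n\sum_iv_i$ for a client average. The set-valued proximal map is $\mathbf{prox}_h^{a}\{x\}=\arg\min_z\{h(z)+\frac a2\|z-x\|^2\}$. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants, and a tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors.

## II. Problem Formulation and Preliminaries

The clients are the vertices of a connected undirected graph. They know $h$, an initial point $x_0\in\mathcal X\triangleq\operatorname{dom}h$ and the problem parameters, and they share public random coins. The cost of a protocol is the largest total number of bits carried by a single link. We assume that $\mathcal X$ has at least two points.

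**Definition 1 (Model Dimension).** Define the seminorm

$$\|v\|_{\mathcal X}=\sup_{x\ne x'\in\mathcal X}\frac{\langle v,x-x'\rangle}{\|x-x'\|}\le\|v\|.$$

A number $\kappa\in[1,d]$ is a *model dimension* if $\mathbb E\|g\|_{\mathcal X}\le\sqrt\kappa$ for $g\sim\mathcal N(0,I_d)$.

Standard Gaussian width estimates [25] give the following values.

- For $s$-sparse vectors, $\kappa=\mathcal O(s\log(2d/s))$.
- For $d_1\times d_2$ matrices of rank at most $r$, $\kappa=\mathcal O(r(d_1+d_2))$.
- For a finite codebook, $\kappa=\mathcal O(\log|\mathcal X|)$.

Adding a penalty such as $\ell_1$, MCP or SCAD to one of these constraints does not increase $\kappa$.

**Momentum Tracking.** Given stochastic gradients $g_i^t$ and $\gamma\in[0,1)$, put $\theta=1-\gamma$ and $\nu_i^{t+1}=\gamma\nu_i^t+\theta g_i^t$. DEPOSITUM estimates $\bar\nu^t$ by adding each increment $\nu_i^{t+1}-\nu_i^t$ to a tracking variable and mixing with neighbors. The fresh noise in an increment has variance of order $\theta^2$, so increments are much smaller than the gradients themselves.

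**Averaging with Finite Messages.** Fix a spanning tree, and suppose that the clients hold vectors whose *average* has entries bounded by $M'$. Each client rounds its entries to multiples of $\varpi$. The resulting integers are added up the tree modulo $2^b$, and the sums are sent back down. If $2^b>2n(M'/\varpi+1)$, every client recovers the same average, with entrywise error at most $\varpi$.

We call this routine $\mathsf{Avg}$. It costs $2b$ bits per entry on each link, however large the individual vectors are.

## III. Algorithm Development

**Assumption 1.** Each $f_i$ is $L$-smooth on $\mathbb R^d$. The function $h$ is proper and closed, and its domain has model dimension $\kappa$. Moreover, $\phi(x_0)-\phi_{\rm low}\le\Delta<\infty$, where $\phi_{\rm low}\triangleq\inf f+\inf h$.

This gap can exceed $\phi(x_0)-\inf\phi$. For a nonnegative loss and regularizer, one may take $\Delta=\phi(x_0)$.

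**Assumption 2.** Client $i$ can sample unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma^2$. Given the past, fresh samples are independent within and across clients.

We first describe a routine $\mathsf{Sketch}$ that estimates the average of vectors $v_1,\dots,v_n$. Its parameters are an accuracy $\tau_0$, a range $M\ge\tau_0$ and a failure probability $\delta\le1/2$. Put $m_0=\lceil C\log(2/\delta)\rceil$ for a sufficiently large $C$, and run $\mathsf{Avg}$ with $\varpi=\tau_0/(6\sqrt d)$ and $M'=2M\sqrt{d+m_0}$.

1. Draw a public standard Gaussian matrix $S_0\in\mathbb R^{m_0\times d}$ and estimate the norm by $U=2\big(\|\mathsf{Avg}(S_0v_i)\|/\sqrt{m_0}+\varpi\big)$.
2. Put $m=\lceil m_0(1+C\kappa U^2/\tau_0^2)\rceil$. If $m\ge d$, return $\mathsf{Avg}(v_i)$.
3. Otherwise, draw a fresh public standard Gaussian matrix $S\in\mathbb R^{m\times d}$ and return $S^\top\mathsf{Avg}(Sv_i)/m$.

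Sketching consecutive increments would accumulate one error per iteration. We instead take the increment since time $p(t)$, where $t-p(t)$ is the largest power of two dividing $t$. This gives **S**ketched **TRA**cking of momen**TUM** (STRATUM).

> **Algorithm 1: STRATUM for client $i$**
>
> **Initialization:** $x^0=z^0=x_0$ and $\nu_i^0=y^0=0$. Choose $T$, $B$, $\tau$ and $\theta=1-\gamma$. Configure $\mathsf{Sketch}$ with $J=\lfloor\log_2T\rfloor+1$, $\tau_0=\tau/J$, $M=100\sqrt{TL\Delta}$ and $\delta=1/(100T)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $g_i^{t-1}$ be the mean of $B$ stochastic gradients at $x^{t-1}$.
> 2. Set $\nu_i^{t}=\gamma\nu_i^{t-1}+\theta g_i^{t-1}$ and $z^{t}=\gamma z^{t-1}+\theta x^{t-1}$.
> 3. Set $y^{t}=y^{p(t)}+\mathsf{Sketch}\big(\nu_i^{t}-\nu_i^{p(t)}\big)$.
> 4. Using a common tie-breaking rule, choose $\tilde x\in\mathbf{prox}_h^{13L}\{(12z^{t}+x^{t-1}-y^{t}/L)/13\}$.
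> 5. Let $\varphi_t(x)=h(x)+\langle y^t,x\rangle+6L\|x-z^t\|^2$. Set $x^t=\tilde x$ if
> $$\varphi_t(\tilde x)+\tfrac L2\|\tilde x-x^{t-1}\|^2+\tfrac{\tau^2}{2L}\le\varphi_t(x^{t-1}),$$
> and set $x^t=x^{t-1}$ otherwise.
>
> **Output** $x^t$ for a public uniform index $t\in\{1,\dots,T-1\}$.

**Remark 1.** All clients compute the same $x^t,y^t,z^t$, so models are never transmitted. The map $p$ clears one binary digit. Hence $y^t-\bar\nu^t$ is a sum of at most $J$ sketching errors, and if each has seminorm at most $\tau_0$, then

$$\|y^t-\bar\nu^t\|_{\mathcal X}\le\tau\quad\text{for all }t\le T.\tag{2}$$

**Remark 2.** The candidate $\tilde x$ minimizes $\varphi_t+\frac L2\|\cdot-x^{t-1}\|^2$. Whether or not it is accepted,

$$\varphi_t(x^t)+\tau\|x^t-x^{t-1}\|\le\varphi_t(x^{t-1}),\tag{3}$$

$$\varphi_t(x^t)\le\varphi_t(u)+\tfrac L2\|u-x^{t-1}\|^2+\tfrac{\tau^2}{2L}\quad\text{for all }u\in\mathcal X.\tag{4}$$

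These inequalities replace the Lipschitz continuity of the proximal map used in [1].

## IV. Theoretical Analysis

**Definition 2 ($\epsilon$-Stationary Point).** Let $\alpha=1/(20L)$ and

$$G(x)=\alpha^{-1}\operatorname{dist}\big(x,\ \mathbf{prox}_h^{1/\alpha}\{x-\alpha\nabla f(x)\}\big).$$

A point $x$ is $\epsilon$-stationary if $G(x)\le\epsilon$.

This is the usual proximal-gradient residual, and it equals $\|\nabla f(x)\|$ when $h=0$. Under a sparsity constraint, its zeros are the fixed points of hard thresholding studied in [24]. Our $\epsilon$ bounds the residual, whereas in [1] it bounds the square. We assume throughout that $K=L\Delta/\epsilon^2\ge1$.

Define

$$a^t=x^t-z^t,\qquad e^t=\bar\nu^t-\nabla f(z^t),\qquad R_t=\|e^t\|^2+12L^2\|a^t\|^2.$$

The first result shows that tracking in the weak seminorm (2) is enough for descent.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $T\theta^2\sigma^2\le2nBL\Delta$. Suppose that Step 3 is replaced by any rule that satisfies (2) almost surely and does not use future samples. Then*

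$$\sum_{t=0}^{T-1}\mathbb ER_t\le\frac{24L\Delta}\theta,\qquad\max_{t\le T}\mathbb E\|\bar\nu^t\|^2\le22L\Delta,\tag{5}$$

$$G(x^t)^2\le200\,(\tau^2+9R_t+R_{t-1})\quad\text{for }t\ge1.\tag{6}$$

The next lemma gives the cost of maintaining (2).

**Lemma 1.** *Let $\|\bar v\|\le M$. With probability at least $1-\delta$, $\mathsf{Sketch}$ returns $\hat v$ with $\|\hat v-\bar v\|_{\mathcal X}\le\tau_0$, and each link carries*

$$\mathcal O\Big(m_0\log\frac{2ndm_0M}{\tau_0}\Big)\cdot\Big(1+\min\Big\{d,\ \frac{\kappa\|\bar v\|^2}{\tau_0^2}\Big\}\Big)\ \text{bits}.$$

The total cost is therefore an accumulated squared variation of the momentum. We bound it at every scale. The case $w=1$ is the counterpart of the momentum-variation bound in [1, Lemma 2].

**Lemma 2.** *In the setting of Proposition 1, for every power of two $w$,*

$$\sum_{t\le T:\ t-p(t)=w}\mathbb E\|\bar\nu^t-\bar\nu^{t-w}\|^2\le L\Delta\min\Big\{52w\theta+4,\ \frac{88T}w\Big\}.\tag{7}$$

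The first bound says that the momentum changes little over short windows. The second says that long windows are few. Since $\theta T$ will be of order $K$, the most expensive scale has $w\theta\approx\sqrt K$, which produces the exponent $3/2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any batch size $B$, set*

$$\tau=\frac\epsilon{100},\qquad\theta=\min\Big\{1,\frac{nB\epsilon^2}{10^6\sigma^2}\Big\},\qquad T=1+\Big\lceil\frac{10^6K}\theta\Big\rceil,\qquad\Lambda=\log(2ndT).$$

*There is a per-link budget of*

$$\mathcal O\Big(\Lambda^2T+\Lambda^5K\sqrt{\kappa\min\{d,\kappa K\}}\Big)\tag{8}$$

*bits such that Algorithm 1, stopped if it would exceed this budget, outputs an $\epsilon$-stationary point with probability at least $2/3$.*

**Corollary 1.** *Let $B=\max\big\{1,\big\lceil\sigma^2/\big(n\epsilon^2\sqrt{\kappa\min\{d,\kappa K\}}\big)\big\rceil\big\}$. Then STRATUM uses*

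$$\widetilde{\mathcal O}\big(\min\{\kappa K^{3/2},\sqrt{\kappa d}\,K\}\big)\ \text{bits per link}\quad\text{and}\quad\mathcal O\Big(K+\frac{L\Delta\sigma^2}{n\epsilon^4}\Big)\ \text{samples per client}.$$

With $\gamma=0$, Theorem 1 requires a batch of order $\sigma^2/(n\epsilon^2)$. In high dimension, momentum shrinks the batch by a factor of up to $\kappa\sqrt K$ without changing either bound.

We next show that the bit bound is optimal up to logarithms.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge C$, $K\ge C$ and $d\ge sK^{9/2}$, and let $h$ be the indicator of $\{\|x\|_0\le s\}$. Split $n\ge2$ clients into two groups of at least $n/3$ each. Each group knows its own losses exactly, and computation and communication within a group are free.*

*Suppose that a randomized two-party protocol between the groups outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1. Then it exchanges at least $c\,sK^{3/2}$ bits in the worst case.*

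On a path or a ring, such a split is crossed by at most two links. In the regime of Theorem 2, the worst-case per-link complexity over networks of $n$ clients is thus

$$\widetilde\Theta\big(s(L\Delta)^{3/2}\epsilon^{-3}\big).$$

Table I compares this with two baselines. The second applies Lemma 1 to each whole gradient, in the spirit of [12], using $\|\nabla f\|^2=\mathcal O(L\Delta)$. The appendices contain all proofs.

**Table I.** Bits per link for $s$-sparse models, omitting logarithmic factors.

| Approach | Bits |
|---|---|
| Exchange dense mini-batch gradients | $dK$ |
| Sketch each mini-batch gradient separately | $sK^2$ |
| **STRATUM** | $\min\{sK^{3/2},\sqrt{sd}\,K\}$ |
| **Lower bound** for all protocols, $d\ge sK^{9/2}$ | $sK^{3/2}$ |

## V. Conclusion

The accumulated variation of a momentum estimate, introduced in [1] to control consensus error, also controls message length. Tracking it at dyadic scales trains structured nonconvex models with communication polylogarithmic in the ambient dimension. For sparse models in high dimension, the resulting $\epsilon^{-3}$ rate is optimal among all protocols.

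The results are theoretical, and the constants are not optimized. The method uses public coins and a fixed spanning tree. We do not prove matching lower bounds for rank constraints or for smaller $d$.

## Appendix A. Technical Preliminaries

We use three Gaussian facts [25]. Let $g$ be a standard Gaussian vector.

1. A 1-Lipschitz function of $g$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
2. For $g\in\mathbb R^m$ and $u\le1$, $\Pr\big(|\|g\|^2/m-1|>u\big)\le2e^{-cmu^2}$.
3. A standard Gaussian $m\times d$ matrix has norm above $\sqrt m+\sqrt d+u$ with probability at most $e^{-u^2/2}$.

For odd $k\ge3$, define the problem $\mathrm{GAP}_{m,k}$ as follows. Alice holds $a\in\mathbb Z_{2k}^m$ and Bob holds $b\in\mathbb Z_{2k}^m$. In a NO instance, $a_p-b_p=\pm1$ for every $p$. In a YES instance, exactly one position has $a_p-b_p=k$ and all others have difference $\pm1$. The next lemma is the gap-$\ell_\infty$ bound of [23]. We repeat their argument for this cyclic form.

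**Lemma 3.** *A public-coin protocol that never accepts a NO instance, and accepts each YES instance with probability at least $1/4$, communicates at least $m/(64k^2)$ bits.*

*Proof.* Let $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and include the public coins and the answer in the transcript. We use three facts from [23].

- If a uniform bit selects between $P$ and $Q$, its mutual information with the sample is at least $\mathsf h^2(P,Q)$.
- Transcript laws satisfy $\mathsf h^2(P_{a,b},P_{a,b'})\le2\mathsf h^2(P_{a,b},P_{a',b'})$.
- Total variation distance is at most $\sqrt2\,\mathsf h$.

For $0\le j<k$, let $E_j$ be the pair that gives the even element of $\{j,j+1\}$ to Alice and the odd one to Bob. Independently for each position $p$, draw $j_p$ uniformly from $\{1,\dots,k-1\}$, and then draw the input pair uniformly from $\{E_{j_p-1},E_{j_p}\}$.

Suppose that the protocol uses $\mathsf c$ bits. The positions are independent given $(j_p)_p$, so some position has conditional mutual information at most $\mathsf c/m$ with the transcript. Fix the other $j_p$ so that this remains true. In every other position only one player's symbol is then random, so those positions can be sampled privately. This gives a protocol on a single pair with

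$$\sum_{j=1}^{k-1}\mathsf h^2(P_{E_{j-1}},P_{E_j})\le(k-1)\mathsf c/m.$$

The triangle and Cauchy–Schwarz inequalities give $\mathsf h^2(P_{0,1},P_{k-1,k})\le k^2\mathsf c/m$, and hence $\mathsf h^2(P_{0,1},P_{0,k})\le2k^2\mathsf c/m$. These last two laws are at total variation distance at least $1/4$, so the left side is at least $1/32$. ∎

## Appendix B. Proof of Proposition 1

Let $\mathbb E_t$ condition on everything that precedes the sampling of $g_i^t$. The noise $\xi^t=\bar g^t-\nabla f(x^t)$ satisfies $\mathbb E_t\xi^t=0$ and $\mathbb E_t\|\xi^t\|^2\le\varsigma^2\triangleq\sigma^2/(nB)$. Note that $z^{t+1}=z^t+\theta a^t$ and $x^t-z^{t+1}=\gamma a^t$.

**Descent.** Define

$$V_t=f(z^t)+h(x^t)+\langle\bar\nu^t,a^t\rangle+6L\|a^t\|^2.$$

Since $x^t,x^{t+1}\in\mathcal X$, (2) gives $\langle\bar\nu^{t+1}-y^{t+1},x^{t+1}-x^t\rangle\le\tau\|x^{t+1}-x^t\|$. Adding (3) at time $t+1$ yields

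$$V_{t+1}\le f(z^{t+1})+h(x^t)+\gamma\langle\bar\nu^{t+1},a^t\rangle+6L\gamma^2\|a^t\|^2.$$

Now use smoothness, $\mathbb E_t\bar\nu^{t+1}=\gamma\bar\nu^t+\theta\nabla f(x^t)$ and $1-\gamma^2=\theta(1+\gamma)$:

$$\begin{aligned}\mathbb E_tV_{t+1}-V_t&\le-\theta(1+\gamma)\big(\langle e^t,a^t\rangle+6L\|a^t\|^2\big)+\gamma\theta\langle\nabla f(x^t)-\nabla f(z^t),a^t\rangle+\tfrac{L\theta^2}2\|a^t\|^2\\&\le\theta\Big(\frac{\|e^t\|^2}{6L}-2L\|a^t\|^2\Big).\end{aligned}$$

The last step uses $-\langle e,a\rangle\le\|e\|^2/(12L)+3L\|a\|^2$ and $\gamma+\theta/2\le1$.

Next, $e^{t+1}=\gamma e^t+b^t+\theta\xi^t$, where

$$b^t=\gamma[\nabla f(z^t)-\nabla f(z^{t+1})]+\theta[\nabla f(x^t)-\nabla f(z^{t+1})],\qquad\|b^t\|\le2\theta L\|a^t\|.$$

By convexity of the squared norm,

$$\mathbb E_t\|e^{t+1}\|^2\le\gamma\|e^t\|^2+4\theta L^2\|a^t\|^2+\theta^2\varsigma^2.$$

Therefore $\Phi_t\triangleq V_t+\|e^t\|^2/(4L)-\phi_{\rm low}$ satisfies

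$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\theta{12L}R_t+\frac{\theta^2\varsigma^2}{4L}.\tag{9}$$

**Proof of (5).** Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)\le2L(\phi(x)-\phi_{\rm low})$. It also gives

$$\phi(x^t)\le V_t-\langle e^t,a^t\rangle-\tfrac{11}2L\|a^t\|^2\le V_t+\frac{\|e^t\|^2}{8L}-\tfrac72L\|a^t\|^2.$$

Hence

$$\Phi_t\ge\frac{\|\nabla f(x^t)\|^2}{2L}+\frac{\|e^t\|^2}{8L}+\frac72L\|a^t\|^2\ge\frac{\|\bar\nu^t\|^2}{11L}.\tag{10}$$

The second inequality follows from $\|\bar\nu^t\|\le\|\nabla f(x^t)\|+\|e^t\|+L\|a^t\|$ and Cauchy–Schwarz.

Since $e^0=-\nabla f(x_0)$, we have $\Phi_0\le3\Delta/2$. The noise terms in (9) sum to at most $\Delta/2$. Thus, for $t\le T$,

$$\mathbb E\Phi_t+\frac\theta{12L}\sum_{l<t}\mathbb ER_l\le2\Delta.$$

Together with (10), this proves (5).

**Proof of (6).** Take any $u\in\mathbf{prox}_h^{20L}\{x^t-\alpha\nabla f(x^t)\}$ and put $\varrho=\|u-x^t\|$. Then

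$$h(u)+\langle\nabla f(x^t),u-x^t\rangle+10L\varrho^2\le h(x^t).$$

Add (4), and use (2) and $\frac12\|u-x^{t-1}\|^2\le\varrho^2+\|x^t-x^{t-1}\|^2$. This gives

$$3L\varrho^2\le\Upsilon\varrho+L\|x^t-x^{t-1}\|^2+\frac{\tau^2}{2L},\qquad\Upsilon\triangleq\tau+\|e^t\|+13L\|a^t\|.$$

We have $\Upsilon\varrho\le L\varrho^2+\Upsilon^2/(4L)$ and $\Upsilon^2\le2\tau^2+32R_t$. Also $x^t-x^{t-1}=a^t-\gamma a^{t-1}$, so $L^2\|x^t-x^{t-1}\|^2\le(R_t+R_{t-1})/6$. It follows that $2L^2\varrho^2\le\tau^2+9R_t+R_{t-1}$. Since $G(x^t)\le20L\varrho$, (6) holds. ∎

## Appendix C. Proof of Lemma 1

Each of the finitely many events used below fails with probability at most $2e^{-cm_0}$. For large $C$, these probabilities sum to at most $\delta$.

First, $\|S_0\bar v\|/\sqrt{m_0}\in[\|\bar v\|/2,\,2\|\bar v\|]$. The first call to $\mathsf{Avg}$ is then within range, and $\|\bar v\|\le U\le4\|\bar v\|+4\varpi$. Since $\kappa\varpi^2\le\tau_0^2$, we get $m=\mathcal O(m_0(1+\kappa\|\bar v\|^2/\tau_0^2))$. The routine averages $m_0+\min\{m,d\}$ entries, which gives the stated cost.

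If $m\ge d$, the error is at most $\sqrt d\,\varpi\le\tau_0$.

Suppose that $m<d$. For $\bar v\ne0$, put $g=S\bar v/\|\bar v\|$. By rotation invariance,

$$\frac{S^\top S\bar v}m-\bar v=\Big(\frac{\|g\|^2}m-1\Big)\bar v+\frac{\|\bar v\|\,\|g\|}m\,g^\perp,$$

where $g^\perp$ is standard Gaussian on $\bar v^\perp$ and independent of $g$. Adding an independent Gaussian along $\bar v$ and applying Jensen's inequality shows that $\mathbb E\|g^\perp\|_{\mathcal X}\le\sqrt\kappa$. We may therefore assume that

$$\|g^\perp\|_{\mathcal X}\le\sqrt\kappa+\sqrt{m_0},\qquad\big|\|g\|^2/m-1\big|\le\sqrt{m_0/m}.$$

The displayed error then has seminorm at most $5\|\bar v\|\sqrt{\kappa m_0/m}\le\tau_0/2$. For $\bar v=0$ this error vanishes.

The second call to $\mathsf{Avg}$ is within range because $\|S\bar v\|\le2\sqrt d\,M$. Finally, $\|S\|\le3\sqrt d$, so rounding contributes at most $3\sqrt d\cdot\sqrt m\,\varpi/m\le\tau_0/2$. ∎

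## Appendix D. Proof of Lemma 2

The windows $[t-w,t)$ in (7) are disjoint, and there are at most $T/w$ of them. By (5), each term is at most $88L\Delta$. This gives the second bound.

For the first bound, write

$$\bar\nu^t-\bar\nu^{t-w}=\theta\sum_{l=t-w}^{t-1}\big(\nabla f(x^l)-\bar\nu^l\big)+\theta\sum_{l=t-w}^{t-1}\xi^l.$$

We have $\|\nabla f(x^l)-\bar\nu^l\|^2\le(\|e^l\|+L\|a^l\|)^2\le\frac{13}{12}R_l$, and the $\xi^l$ are orthogonal in expectation. Summing over the windows gives at most

$$\tfrac{13}6w\theta^2\sum_{l<T}\mathbb ER_l+2T\theta^2\varsigma^2\le(52w\theta+4)L\Delta.\qquad∎$$

## Appendix E. Proof of Theorem 1 and Corollary 1

The parameters satisfy $\theta T\le2\cdot10^6K$ and $\theta\varsigma^2\le\epsilon^2/10^6$. Hence $T\theta^2\varsigma^2\le2L\Delta$.

Couple the algorithm with an auxiliary process that has no budget. Whenever a call to $\mathsf{Sketch}$ has $\|\bar v\|>M$ or violates the conclusion of Lemma 1, the auxiliary process receives the exact $\bar v$ at no cost. It always satisfies (2), so Proposition 1 and Lemma 2 apply to it.

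By (5), Markov's inequality and Lemma 1, the probability of any replacement is at most $T(88L\Delta/M^2+\delta)<0.02$.

By (5) and (6), the auxiliary output $\hat x$ satisfies

$$\mathbb EG(\hat x)^2\le200\tau^2+\frac{48000L\Delta}{\theta(T-1)}<\frac{\epsilon^2}{10}.$$

It therefore fails to be $\epsilon$-stationary with probability at most $0.1$.

Each call costs $\mathcal O(\Lambda^2)(1+\min\{d,\kappa\|\bar v\|^2/\tau_0^2\})$ bits. Put $d_*=\min\{d,\kappa K\}\ge\kappa$. By Lemma 2, the expected sum of these minima over the calls of scale $w$ is at most

$$\mathcal O(J^2)\Big(\kappa K+\min\Big\{\kappa Kw\theta,\ \frac{d_*T}w\Big\}\Big)\le\mathcal O(J^2)\big(\kappa K+\sqrt{\kappa Kd_*\theta T}\big)=\mathcal O\big(J^2K\sqrt{\kappa d_*}\big).$$

There are $J=\mathcal O(\Lambda)$ scales, so the expected cost is bounded by (8). Take the budget to be ten times this bound. It is exceeded with probability at most $0.1$, and the clients can enforce it because they all know the message lengths. The total failure probability is at most $0.22$, which proves Theorem 1.

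For Corollary 1, note that $T=\mathcal O(K+K\sigma^2/(nB\epsilon^2))$. The chosen $B$ gives $T=\mathcal O(K\sqrt{\kappa d_*})$ and $TB=\mathcal O(K+K\sigma^2/(n\epsilon^2))$. ∎

## Appendix F. Proof of Theorem 2

The instance has $\Theta(s)$ independent blocks. Each block hides a path of length $N=\Theta(\sqrt K)$ in a graph of degree $\Theta(N^2)$. We show that a stationary point reveals the end of most paths, and that finding these ends costs $\Omega(N^3)$ bits per block. Notation in this appendix is local. The odd integer $k$ is an absolute constant fixed in Part C, and $N$ is sufficiently large in terms of $k$.

### A. Construction of One Block

**Graph and labels.** Let $D=\lfloor N^2/(4k)\rfloor$. For a word $w\in\mathbb Z_D^N$, padded by $w_\ell=0$ for $\ell\le0$, define its path by

$$v_\ell(w)=(\ell;w_{\ell-3},w_{\ell-2},w_{\ell-1},w_\ell),\qquad\ell=0,\dots,N.$$

The union of all these paths is a layered graph with a single root in layer $0$ and degrees at most $2D$.

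The *marked* vertices are those on the paths of two words, which may be equal. For each nonroot vertex $v$, Alice holds $a_v\in\mathbb Z_{2k}$ and Bob holds $b_v\in\mathbb Z_{2k}$. These labels satisfy $a_v-b_v=k$ if $v$ is marked, and $a_v-b_v=\pm1$ otherwise.

**Variables.** A block has a scalar variable $t$ and a variable $u_j$ for each $j=(v,i)$ with $v$ nonroot and $i\in\mathbb Z_{2k}$. Using distance on the cycle $\mathbb Z_{2k}$, define

$$\omega_j=\frac{\operatorname{dist}(i,b_v)-\operatorname{dist}(i,a_v)}k,\qquad\chi_j=\mathbf 1[i\ne a_v]+\mathbf 1[i\ne b_v+k].$$

Then $|\omega_j|\le1$ always, and $|\omega_j|\le1/k$ at unmarked vertices.

Call $j$ *live* if $\chi_j=0$. Each marked vertex has exactly one live coordinate, which has $\omega_j=1$, and unmarked vertices have none. The root is given one live index $0$ with the fixed value $u_0=1$. This value is not counted in $\|u\|$ or $\|u\|_0$.

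Write $j\sim j'$ when the underlying vertices are adjacent. Each index has at most $4kD\le N^2$ neighbors. Define

$$\mu_j=\frac{u_j^2}{1+\|u\|^2},\qquad Q_j=\frac1N\sum_{j'\sim j,\ j'\ne0}\omega_{j'}\arctan(Nu_{j'}),\qquad P=\sum_j\mu_jQ_j.$$

The last sum includes the root, so $\sum_j\mu_j=1$.

**Scalar functions.** For $1\le\ell\le N$, let $r_\ell$ be the norm of the positive part of $u$ in layer $\ell$. We use the following functions.

- $H_1,H_2$ vanish at $0$, with $H_1'(r)=\min\{Nr,1\}$ and $H_2'(r)=\min\{Nr,1,(2-r)_+\}$. Thus $0\le H_2\le3/2$.
- $\beta(t)=\cos^2(\pi t/2)\,\mathbf 1[|t|<1]$. Its integer translates sum to $1$.
- $\tilde\beta(t)=\beta(t-1)+\beta(t)+\beta(t+1)$. It equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.
- $\Psi$ is a fixed smooth nondecreasing function that equals $0$ for $r\le1/2$ and $1$ for $r\ge1$.

Put $\psi_\ell=\Psi(r_\ell)$ for $1\le\ell\le N$, $\psi_\ell=1$ for $\ell\le0$, and $\psi_\ell=0$ for $\ell>N$. Let $\Gamma=\sum_{\ell\in\mathbb Z}\beta(t-\ell)\psi_\ell$. For a constant $A$ chosen below, the block function is

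$$F=11t(1-2\Gamma)+\sum_{\ell=1}^N\big[H_1(r_\ell)-2\tilde\beta(t-\ell)H_2(r_\ell)\big]-P+\frac{AN}2\sum_{j\ne0}\big(\chi_ju_j^2+(-u_j)_+^2\big).$$

**Derivatives.** Let $\Pi_j=\sum_{j'\sim j}\mu_{j'}\le1$. For $j$ in layer $\ell$, with the convention $0/0=0$,

$$\partial_jF=\rho_\ell\frac{(u_j)_+}{r_\ell}-\frac{\omega_j\Pi_j}{1+N^2u_j^2}-\varepsilon_j+AN\big(\chi_j+\mathbf 1[u_j<0]\big)u_j,\tag{11}$$

where

$$\rho_\ell=H_1'(r_\ell)-2\tilde\beta(t-\ell)H_2'(r_\ell)-22t\beta(t-\ell)\Psi'(r_\ell),\qquad\varepsilon_j=\frac{2u_j(Q_j-P)}{1+\|u\|^2}.$$

If every index has at most $D'$ nonzero nonroot neighbors, then all $|Q_j|\le2D'/N$. Since $D'=N^2$ is always valid,

$$|\varepsilon_j|\le\min\{8N|u_j|,\ 4D'/N\}.\tag{12}$$

Call an integer $\ell$ *near* if $|t-\ell|<1$, and *far* if $|t-\ell|\ge2$. At most four integers are not far. A near layer $\ell\ge1$ forces $t>0$, so

$$\begin{aligned}\rho_\ell&\le-\min\{Nr_\ell,1\}&&\text{if }\ell\text{ is near and }r_\ell\le1,\\\rho_\ell&=\min\{Nr_\ell,1\}&&\text{if }\ell\text{ is far or }r_\ell\ge2.\end{aligned}\tag{13}$$

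In all cases $|\rho_\ell|\le C_0Nr_\ell$, and we set $A=C_0+9$. Call $j$ *stiff* if it is not live or if $u_j<0$. By (11) and (12),

$$N|u_j|\le|\partial_jF|+|\omega_j|\Pi_j\quad\text{for every stiff }j.\tag{14}$$

**Regularity.** The function $F$ is affine in $(\omega,\chi)$, and each of these coefficients is a term known to Alice plus a term known to Bob. Giving the label-free terms to Alice, we can write $F=F_A+F_B$. Both parts vanish at $0$. We claim that both are $C_1N$-smooth and at least $-C_1N$, for some $C_1\ge1$ independent of $k$.

- Along any unit direction, each player's part of $Q_j$ and its first two derivatives are $\mathcal O(N)$. The $\mu_j$ are the squared entries of $(1,u)/\sqrt{1+\|u\|^2}$, whose first two derivatives have bounded norm. Hence $\sum_j(|\mu_j'|+|\mu_j''|)=\mathcal O(1)$, and each part of $P$ has size and smoothness $\mathcal O(N)$.
- The gradient of $H_i(r_\ell)$ is an $N$-Lipschitz radial map composed with $u\mapsto u_+$. Different layers use disjoint variables, and $H_1\ge0$.
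- The functions $H_2(r_\ell)$ and $\psi_\ell$ are bounded and have bounded gradients, and $\psi_\ell$ is $\mathcal O(1)$-smooth. Locally, only $\mathcal O(1)$ of them have nonzero coefficients.
- We have $\Gamma\in[0,1]$, with $\Gamma=1$ for $t\le0$ and $\Gamma=0$ for $t\ge N+1$. So the first term of $F$ is $\mathcal O(N)$-smooth and at least $-11(N+1)$.

The remaining quadratic terms are nonnegative and $\mathcal O(N)$-smooth, which proves the claim.

### B. Approximate Stationary Points of One Block

The first lemma will show that the sparsity budget cannot be filled with entries large enough to block further progress.

**Lemma 4.** *Let $0<\zeta\le1$, $k\ge8/\zeta$ and $N\ge64k^2$. Suppose that every nonzero $u_j$ has $|u_j|>\zeta/N$, and that $m$ of them have $|\partial_jF|>\zeta/4$. Then $1+\|u\|_0\le33k^2(1+m)$.*

*Proof.* Call those $m$ coordinates *unbalanced*. Call a layer *heavy* if its adjacent layers have total weight $\sum\mu_j>1/k$. There are at most $2k$ heavy layers.

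By (14), a nonzero stiff coordinate that is not unbalanced has $|\omega_j|\Pi_j>3\zeta/4>1/k$. It therefore lies at a marked vertex in a heavy layer. So every nonzero coordinate is unbalanced or lies at a marked vertex, and each layer has at most $4k$ coordinates of the latter kind. This gives $\|u\|_0\le m+4kN$, which suffices if $m\ge N/(8k)$.

Otherwise, (12) with $D'=8k+m$ gives $|\varepsilon_j|\le1/k$. Consider a layer that is far, is not heavy and has no unbalanced coordinate. Its nonzero coordinates are live and positive, so there are at most two. If there were one, the largest would satisfy

$$\partial_jF\ge\zeta/\sqrt2-2/k>\zeta/4$$

by (11) and (13), a contradiction. Thus at most $4+2k+m$ layers are nonzero, and $\|u\|_0\le m+4k(4+2k+m)$. ∎

**Lemma 5.** *Let $s_0\ge1$, $\|u\|_0\le s_0$ and $\eta=10^{-3}/\sqrt{s_0}$, and let $N$ be sufficiently large in terms of $s_0$. Suppose that all partial derivatives of $F$ have magnitude at most $10^{-3}$, and that $|\partial_jF|\le\eta$ whenever $u_j\ne0$. Then every coordinate that is not live has $|u_j|\le2/N$, and some live coordinate in layer $N$ has $u_j\ge1/2$.*

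*Proof.* By (14), every stiff coordinate has $|u_j|\le2/N$. By (12), $|\varepsilon_j|\le4s_0/N\le\eta$.

Call a layer *lit* if it contains an entry greater than $2/N$, and regard layer $0$ as lit. The largest entry $u_j$ of a lit layer $\ell\ge1$ is live and satisfies $u_j/r_\ell\ge s_0^{-1/2}=1000\eta$.

*Step 1: near lit layers are large.* If such a layer had $r_\ell<1$, then (11) and (13) would give $\partial_jF\le-999\eta$. Hence $r_\ell\ge1$ and $\psi_\ell=1$. Since $r_\ell^2\le2u_j^2+4s_0/N^2$, we also get $u_j\ge1/2$. A layer that is not lit has $r_\ell\le1/2$ and $\psi_\ell=0$.

*Step 2: the norm is bounded.* Suppose that $r_\ell\ge2$, or that $\ell$ is far and $r_\ell\ge s_0^{-1/2}$. The largest entry of the layer is then at least $1/s_0$, and $\rho_\ell=1$. So $\partial_jF\ge1000\eta-s_0^2/N^2-\eta>\eta$, which is impossible.

It follows that $\|u\|^2\le16+1+4s_0/N^2\le18$. By Step 1, every near lit layer contains a live index with $\mu_j\ge1/76$. The same holds for layer $0$.

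*Step 3: near layers agree.* Let $\ell,\ell'\in\{0,\dots,N\}$ be adjacent near layers, with $\ell$ lit and $\ell'$ not lit. The live index from Step 2 lies on a marked path, so it has a live neighbor $j'$ in layer $\ell'$. We have $|u_{j'}|\le2/N$, $\rho_{\ell'}\le0$ and $\Pi_{j'}\ge1/76$. Then (11) gives

$$\partial_{j'}F\le-\tfrac1{380}+\eta<-10^{-3},$$

a contradiction.

*Step 4: the variable $t$.* Suppose that $\psi_\ell$ takes the same value at all near integers. Then $\Gamma\in\{0,1\}$ and $\partial_t\Gamma=0$. At most two values $\tilde\beta'(t-\ell)$ are nonzero, and each has magnitude at most $\pi/2$. Hence $|\partial_tF|\ge11-3\pi>1$, a contradiction.

By Step 3, the only remaining possibility is that $N$ and $N+1$ are near and layer $N$ is lit. Step 1 completes the proof. ∎

### C. The Sparsity-Constrained Instance

Fix $\zeta=10^{-3}/(120C_1)$, and let $k$ be the least odd integer with $k\ge8/\zeta$. Put $s_0=10^4k^2$ and $\eta=10^{-5}/k\le\zeta/4$. For $s\ge200k^2$, let $q=2\lfloor s/(200k^2)\rfloor$, so that

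$$100k^2q\le s\le200k^2q.$$

Let $f$ be the sum of $q$ block functions on disjoint variables, plus $\frac N2x_j^2$ for each unused coordinate. Write $f=f_A+f_B$. Each client in a group of size $n_A$ receives $(n/n_A)f_A$, and likewise for the other group. With $x_0=0$, Assumption 1 holds for $L=3C_1N$ and $\Delta=2C_1Nq$. We set $\epsilon=\eta\sqrt q/20$, so that $L\Delta/\epsilon^2=C_2N^2$.

Rescaling $f(x)$ to $\lambda_1f(\lambda_2x)$ preserves this ratio and the sparsity constraint, and it can match any prescribed $L$ and $\epsilon$. We may therefore take $N=\lfloor\sqrt{K/C_2}\rfloor$. The blocks use at most $q(1+2kND^4)\le sK^{9/2}$ coordinates.

Given $x$, *decode* a block as the vertex that holds its largest entry in layer $N$.

**Lemma 6.** *If $G(x)\le\epsilon$, then all but at most $q/10$ blocks decode to a marked vertex.*

*Proof.* There is a point $x^+$ with $\|x^+-x\|\le\alpha\epsilon$ that is obtained from $x-\alpha\nabla f(x)$ by keeping a set $I$ of $s$ entries of largest magnitude. Put $g=\nabla f(x)+(x^+-x)/\alpha$. Then

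$$g_I=0,\qquad\|g\|_\infty\le\alpha^{-1}\min_{j\in I}|x_j^+|,\qquad\|\nabla f(x^+)-g\|\le2\epsilon.$$

Call $j$ *exceptional* if $|\partial_jf(x^+)-g_j|>\eta$. There are at most $q/100$ exceptional coordinates.

Suppose that $|x_j^+|>\zeta/N$ for all $j\in I$. Then every unbalanced coordinate is exceptional, and so is every nonzero unused coordinate. Summing Lemma 4 over the blocks gives $s\le33k^2(q+q/100)<s$, a contradiction. Hence

$$\|g\|_\infty\le\zeta/(N\alpha)=10^{-3}/2.$$

Now discard three kinds of blocks:

- those containing an exceptional coordinate, of which there are at most $q/100$;
- those in which $x^+$ has more than $s_0$ nonzero entries, of which there are at most $s/s_0\le q/50$;
- those containing a coordinate with $|x_j-x_j^+|>1/10$, of which there are at most $100\alpha^2\epsilon^2\le q/100$.

Lemma 5 applies to $x^+$ in every remaining block. In its last layer, $x$ therefore has a live entry of at least $0.4$, while all entries that are not live are at most $0.1+2/N$. ∎

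### D. Reduction from the Gap Problem

Given a protocol for the optimization problem, we solve $\mathrm{GAP}_{m,k}$ with $m=\frac q2N(D-1)$. All random choices below are public.

**Branches.** In each block, draw a uniform word $w$. For each $\ell\in\{1,\dots,N\}$ and $i\in\mathbb Z_D\setminus\{0\}$, let $w^{\ell,i}$ agree with $w$ before position $\ell$, equal $w_\ell+i$ at position $\ell$, and have fresh uniform letters afterwards. Its *branch* is $\{v_{\ell'}(w^{\ell,i}):\ell'\ge\ell\}$.

The block *collides* unless the path of $w$ and all branches are pairwise disjoint. Consider two of these words that first differ at position $\ell$. Their vertices are distinct in layers $\ell,\dots,\ell+3$, and they coincide with probability $D^{-4}$ in each later layer. A block therefore collides with probability at most $(ND)^2ND^{-4}\le1/100$.

**Embedding.** Choose a uniformly random half of the blocks to carry the input. Assign the $m$ input positions to their branches by a uniform bijection. Then give each vertex an initial pair of labels.

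- In every block, the vertices on the path of $w$ receive $(k,0)$.
- In an input block without a collision, all vertices of the branch assigned to position $p$ receive $(a_p,b_p)$.
- In a block that carries no input, the vertices of one uniformly chosen branch also receive $(k,0)$.
- All other vertices receive $(1,0)$.

Finally, at each vertex, apply an independent uniform symmetry $y\mapsto\pm y+y_0$ of the cycle to both labels. Each player can compute their own labels without communication.

These symmetries act transitively on the pairs with difference $\pm1$, and also on the pairs with difference $k$. So, conditional on all earlier choices, the law of the final labels depends only on the marked sets.

**Decision.** The players run the optimization protocol, and the player who holds the output decodes it. For each collision-free input block that decodes to the end of a branch, this player sends the name of the branch and the corresponding input symbol. The other player accepts if one of these positions has difference $k$. This costs $\mathcal O(q\log N)$ additional bits and never accepts a NO instance.

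**YES instances.** The position with difference $k$ is assigned to a uniform branch, with word $w'$, in a uniform input block. Call this block *special*. Consider the modified experiment in which the marked set of the special block is the union of the paths of $w$ and $w'$, even when the block collides. The two experiments differ with probability at most $1/100$.

In the modified experiment, $q/2+1$ blocks have marked sets generated by independent and identically distributed ordered pairs $(w,w')$. The special block is uniform among them, independently of these pairs and of the labels. Moreover, the law of $(w,w')$ is symmetric, and the law of the labels depends only on the unordered pair.

The protocol succeeds with probability at least $2/3$. Given success, Lemma 6 shows that the special block decodes to a marked vertex with probability at least

$$1-\frac{q/10}{q/2+1}\ge\frac45.$$

That vertex is $v_N(w)$ or $v_N(w')$. By symmetry, it equals $v_N(w')$ with conditional probability at least $1/2$. In the original experiment, the players therefore accept with probability at least

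$$\frac23\cdot\frac45\cdot\frac12-\frac1{100}>\frac14.$$

By Lemma 3, the optimization protocol must exchange at least

$$\frac{qN(D-1)}{128k^2}-\mathcal O(q\log N)=\Omega(sN^3)=\Omega(sK^{3/2})$$

bits. This proves Theorem 2. ∎
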